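# How finely can predictions of the expected number of recurrent events be compared without a censoring model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean squared error criterion of Bouaziz (2023) compares predictions of the expected cumulative number of recurrent events. It requires a correct model for censoring, and a probability of at least $c$ that each patient remains under observation. We determine what can be achieved with the second requirement alone when there is a terminal event. With independent patients, two proportional predicted curves can be told apart, uniformly over censoring laws, if and only if their ratio exceeds $(1+c)^2/(4c)$. Otherwise no procedure beats a coin toss in the worst case, at any sample size. When patients come in strata of size $m$ with common covariates, the exact threshold is
$$\kappa_m=\left(\frac{1+q^{m+1}}{1-q^{m+1}}\right)^2,\qquad q=\frac{1-\sqrt c}{1+\sqrt c}.$$
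For predictions at a single time, and scores of subquadratic growth in the event counts, it is $\kappa_{m-1}$. Explicit least squares criteria attain both thresholds.

## 1 Introduction

When patients may experience an event repeatedly and may also die, prognosis is often summarised by the expected cumulative number of events $\mu^*(t\mid X)$. Bouaziz [2] proposed to assess a prediction $\mu$ through
$$\widehat{\mathrm{MSE}}(t,\mu)=\frac1n\sum_{i=1}^n\left(\int_0^t\frac{dN_i(u)}{1-\hat G(u-\mid X_i)}-\mu(t\mid X_i)\right)^2,\tag{1}$$
where $N_i$ counts the observed events and $\hat G$ estimates the conditional censoring distribution. The limit of (1) is the sum of an imprecision term and an inseparability term, and the latter cancels when two predictions are compared. Besides independent censoring, this result uses two hypotheses on follow-up: every patient has probability at least $c$ of remaining under observation, and $\hat G$ is uniformly consistent. Under the second hypothesis, one regression model is validated by trusting another. We ask how much can be done without it.

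Several related problems have been studied. For a single event, the Brier score of [5] and [3] also needs a censoring model, unless all censoring times are recorded [10]. The censored log-likelihood needs none [12], but it requires a predicted hazard. With a terminal event, $\mu$ determines neither the death hazard nor the event rate among survivors. The general construction of proper scores in [7] averages over a known or estimated censoring law, and the robust estimators of expected counts in [1] need some nuisance models to be correct. The bounds of [9] concern dependent censoring, where identification itself fails. Closest to our setting are Robins and Ritov [13], who showed that unrestricted nuisance functions of a continuous covariate can prevent uniformly consistent estimation, and Lee and Weidner [11], who bound treatment effects using polynomial substitutes for inverse propensity weights in small strata. To our knowledge, the resolution at which recurrent event predictions can be compared without a censoring model has not been studied.

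We compute this resolution exactly, for every $c$ and every stratum size. The upper bounds combine Kaplan–Meier estimators on subsamples, as in the jackknife [14], with Chebyshev coefficients. They are analysed through the Markov–Krein correspondence [8]. The lower bounds must also cover scores that estimate no weights at all. For curves, we alternate periods of death and of censoring according to a pulse sequence introduced by Uhrig [15] in quantum control. An identity of Yang and Liu [16] then shows that exchanging deaths and censorings leaves the ranks within a stratum unchanged in law.

Section 2 gives the framework and the criteria, and Section 3 the main results. Section 4 treats the single event case, and Section 5 gives numerical values. All proofs are in the Appendix.

## 2 Prediction criteria without a censoring model

### 2.1 The general framework

Fix a study endpoint $\tau>0$ and $c\in(0,1)$, and put $b=1-c$. The baseline covariate $X$ has a fixed law on $\mathbb R^d$ with no atoms. Let $\mathcal M$ be the class of functions $\mu(t\mid x)=\int_0^t\dot\mu(u\mid x)\,du$, $t\le\tau$, with $\dot\mu$ measurable, nonnegative and bounded. Predictions are fixed elements of $\mathcal M$.

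A patient has a terminal event time $T^*>0$, a censoring time $C>0$, and a counting process $N^*$ that is constant after $T^*$. Put $T=T^*\wedge C$, $\Delta=I(T^*\le C)$ and $N(t)=N^*(t\wedge C)$. We observe $X$, the path of $N$ on $[0,\tau]$, and $(T,\Delta)$ if $T\le\tau$. The conditional survival functions of $T^*$ and $C$ are $S$ and $K=1-G$, and $\mu^*(t\mid X)=\mathbb E[N^*(t)\mid X]$.

**Assumption 1.**

1. Given $X$, the variable $C$ is independent of $(N^*,T^*)$, and $S$ and $K$ are continuous on $[0,\tau]$.
2. $S(\tau\mid x)K(\tau\mid x)\ge c$ for all $x$.
3. $N^*(\tau)$ is bounded by a constant, and $\mu^*\in\mathcal M$.

We write $\mathcal P_c$ for the set of these laws. They all satisfy
$$\mathbb E[dN(u)\mid X]=K(u\mid X)\,\dot\mu^*(u\mid X)\,du.\tag{2}$$

The test sample consists of $n$ independent strata. Stratum $s$ has a covariate $X_s$ and $m$ patients who are i.i.d. given $X_s$. The case $m=1$ is the usual i.i.d. sample. Larger values describe matched sets, each of which may have its own censoring law.

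A *score* is a measurable function $D$ of the whole sample such that, for each $r$, the supremum $\|D\|_r$ of $|D|$ over samples with at most $r$ recurrent events is finite. It is *subquadratic* if $\|D\|_r=o(r^2)$ as $r\to\infty$. The difference of two criteria (1) grows at most linearly whenever the weights are bounded, whichever method is used to fit $\hat G$ on the sample.

A score *separates* two sets of laws $\mathcal H_0$ and $\mathcal H_1$ if
$$\sup_{P\in\mathcal H_0}\mathbb E_P[D]<0<\inf_{P\in\mathcal H_1}\mathbb E_P[D].$$
We apply this to the laws under which a prediction is correct, either as a curve or at one time:
$$\mathcal H(\mu)=\{P\in\mathcal P_c:\mu^*=\mu\},\qquad \mathcal H_t(\mu)=\{P\in\mathcal P_c:\mu^*(t\mid\cdot)=\mu(t\mid\cdot)\}.$$
Separation asks only that, when one of two predictions is exactly right, the score favours it on average by some margin. If $G$ is known, the decomposition in [2] gives this for any two predictions that differ at time $t$ with positive probability.

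### 2.2 Situations with no terminal event

Without a terminal event, $I(C\ge t)$ is always observed. The criterion $I(C\ge t)(N(t)-\mu(t\mid X))^2$ has expectation
$$\mathbb E\big[K(t\mid X)(\mu^*(t\mid X)-\mu(t\mid X))^2\big]+\mathbb E\big[K(t\mid X)\operatorname{Var}(N^*(t)\mid X)\big].$$
Since $K\ge c$, arbitrarily close predictions can be separated and no censoring model is needed. This is the device of [10]. It fails when death hides the censoring time.

### 2.3 Situations with a terminal event

Let $Q_k$ be the Chebyshev polynomial of degree $k$ on $[0,b]$, defined by $Q_k(b(1+\cos\phi)/2)=\cos k\phi$. For $k\ge0$, set
$$\eta_k=\frac1{Q_{k+1}(1)},\qquad \kappa_k=\frac{1+\eta_k}{1-\eta_k}=\left(\frac{1+q^{k+1}}{1-q^{k+1}}\right)^2,\qquad q=\frac{1-\sqrt c}{1+\sqrt c}.$$
The closed form follows from $Q_k(1)=(q^k+q^{-k})/2$. In particular, $\kappa_0=1/c$ and $\kappa_1=(1+c)^2/(4c)$.

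For a set $A$ of patients in one stratum, let $Y_A(u)=\sum_{l\in A}I(T_l\ge u)$ and
$$R_A^\pm(u)=\prod_{l\in A:\ T_l<u,\ \Delta_l=0}\left(1\pm\frac1{Y_A(T_l)}\right).$$
Thus $R_A^-(u)$ is the Kaplan–Meier estimator of $K(u-)$. If a patient $i\notin A$ is at risk at $u$, then $R_A^+(u)=1/R^-_{A\cup\{i\}}(u)$ is that patient's weight in (1), computed from $A\cup\{i\}$.

Let $\bar R_j^-$ be the average of $R_A^-$ over the subsets of size $j$ of the stratum. Let $\bar R^+_{i,j}$ be the average of $R_A^+$ over the subsets of size $j$ that exclude $i$. Define coefficients by the polynomial identities
$$\sum_{j=0}^m\alpha_jy^j=\frac{\eta_{m-1}}{1-\eta_{m-1}^2}\,Q_m(y),\qquad \sum_{j=0}^m\beta_jy^j=c\,\eta_m\,\frac{1-Q_{m+1}(y)}{b-y},$$
and weights by
$$V_i(u)=\sum_{j=1}^m\alpha_j\bar R^+_{i,j-1}(u),\qquad W(u)=\sum_{j=0}^m\beta_j\bar R^-_j(u).$$
Restoring the stratum index, we propose one criterion for a fixed time and one for the whole curve:
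$$\widehat{\mathrm{MSE}}_m(t,\mu)=\frac1{nm}\sum_{s=1}^n\sum_{i=1}^m\left(\int_0^tV_{s,i}(u)\,dN_{s,i}(u)-\mu(t\mid X_s)\right)^2,$$
$$\widehat{\mathrm{ISE}}_m(\mu)=\frac1n\sum_{s=1}^n\left\{\int_0^\tau W_s(u)\,\dot\mu(u\mid X_s)^2\,du-\frac2m\sum_{i=1}^m\int_0^\tau\dot\mu(u\mid X_s)\,dN_{s,i}(u)\right\}.$$

### 2.4 Examples of weights

For $m=1$, the weight $V$ is the constant $(1+c)/(2c)$, and
$$W(u)=\frac{8c}{1+6c+c^2}\,\{1-I(T<u,\ \Delta=0)\}.$$
Dead patients therefore stay in the risk set, as in [4], but with a constant weight. For $m=2$ and $c=1/2$, one finds $W=\frac2{99}(1-16\bar R_1^-+64\bar R_2^-)$.

## 3 Theoretical results

The first result shows that both criteria decompose like (1), around a target that differs from the truth by a controlled factor.

**Proposition 1.** *Under Assumption 1, for all $\mu\in\mathcal M$ and $t\le\tau$,*
$$\mathbb E\big[\widehat{\mathrm{MSE}}_m(t,\mu)\big]=\mathbb E\big[(\tilde\mu(t\mid X)-\mu(t\mid X))^2\big]+A_m(t),$$
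$$\mathbb E\big[\widehat{\mathrm{ISE}}_m(\mu)\big]=\mathbb E\int_0^\tau w(u\mid X)\big(\psi(u\mid X)-\dot\mu(u\mid X)\big)^2du+B_m.$$
*Here $\tilde\mu,\psi,w,A_m,B_m$ do not depend on $\mu$, and*
$$\frac{\mu^*}{1+\eta_{m-1}}\le\tilde\mu\le\frac{\mu^*}{1-\eta_{m-1}},\qquad \frac{\dot\mu^*}{1+\eta_m}\le\psi\le\frac{\dot\mu^*}{1-\eta_m},\qquad w\ge c(1-\eta_m).$$

This is also useful when both predictions are wrong. Suppose that $\widehat{\mathrm{MSE}}_m$ prefers $\mu_1$ to $\mu_0$ in expectation. The triangle inequality in $L^2(X)$, at time $t$, gives
$$\|\mu_1-\mu^*\|\le\|\mu_0-\mu^*\|+(\kappa_{m-1}-1)\|\mu^*\|.$$

The main result is that no procedure has a better resolution than $\widehat{\mathrm{ISE}}_m$.

**Proposition 2 (whole curves).** *Let $m,n\ge1$.*

1. *Let $\mu_0,\mu_1\in\mathcal M$, and suppose that $\Omega=\{(u,x):\dot\mu_1>\kappa_m\dot\mu_0\}$ has positive measure for $du\otimes P_X$. Let $D=\widehat{\mathrm{ISE}}_m(\mu_0)-\widehat{\mathrm{ISE}}_m(\mu_1)$, with the integrals restricted to $\Omega$. Then $D$ separates $\mathcal H(\mu_0)$ and $\mathcal H(\mu_1)$. Under any fixed bound on $N^*(\tau)$, the probability that $D$ has the wrong sign decays exponentially in $n$, uniformly over both sets.*

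2. *Let $\mu\in\mathcal M$ and $1<\rho\le\kappa_m$. Every test $\varphi$ with values in $[0,1]$ satisfies*
$$\sup_{P\in\mathcal H(\mu)}\mathbb E_P[\varphi]+\sup_{P\in\mathcal H(\rho\mu)}\mathbb E_P[1-\varphi]\ge1,$$
*and no score separates $\mathcal H(\mu)$ and $\mathcal H(\rho\mu)$. This remains true among laws with $N^*(\tau)\le1+\rho\|\mu\|_\infty/c$.*

Hence, for a nonzero curve $\mu$ and $\rho>1$, the curves $\mu$ and $\rho\mu$ can be separated if and only if $\rho>\kappa_m$.

**Proposition 3 (fixed time).** *Let $m,n\ge1$ and $0<t\le\tau$.*

1. *Let $\mu_0,\mu_1\in\mathcal M$, and suppose that $\Omega=\{x:\mu_1(t\mid x)>\kappa_{m-1}\mu_0(t\mid x)\}$ has positive probability. Then $\widehat{\mathrm{MSE}}_m(t,\mu_0)-\widehat{\mathrm{MSE}}_m(t,\mu_1)$, with the sums restricted to $X_s\in\Omega$, is a subquadratic score that separates $\mathcal H_t(\mu_0)$ and $\mathcal H_t(\mu_1)$.*

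2. *Let $\mu\in\mathcal M$ and $1<\rho\le\kappa_{m-1}$. No subquadratic score separates $\mathcal H_t(\mu)$ and $\mathcal H_t(\rho\mu)$.*

The form of criterion (1) is therefore optimal in this class once its weights are replaced by $V$. In the same class, predicting the whole curve is worth exactly one more patient per stratum. We do not determine the fixed-time threshold for scores of faster growth. Since $\mathcal H(\mu)\subset\mathcal H_t(\mu)$, it lies between $\kappa_m$ and $\kappa_{m-1}$.

## 4 Link with the Brier score

When $N^*(u)=I(T^*\le u)$, the theoretical version of (1) equals the Brier score up to a term that does not depend on the prediction [2]. In this case the curve $\mu^*=1-S$ determines the hazard $\lambda^*$. For a bounded predicted hazard $\lambda$, the contrast $\int_0^\tau I(T\ge u)\lambda^2du-2\int_0^\tau\lambda\,dN$ has expectation $\mathbb E\int_0^\tau SK(\lambda-\lambda^*)^2du$ plus a constant. Arbitrarily close curves can thus be separated with $m=1$. The obstruction in Proposition 2 arises because the counted event and the terminal event are distinct.

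At a fixed time, an obstruction remains even for a single event.

**Proposition 4.** *Let $m=1$, $0<t\le\tau$ and $0<\theta_0<\theta_1\le1-c$. For $e=0,1$, let $\mathcal H_e$ be the set of laws in $\mathcal P_c$ with $N^*(u)=I(T^*\le u)$ and $\mathbb P[T^*\le t\mid X]=\theta_e$. Some score separates $\mathcal H_0$ and $\mathcal H_1$ if and only if $\theta_1/\theta_0>1/(c+\theta_0)$.*

No growth condition is needed here. For rare events the threshold tends to $\kappa_0=1/c$, the value in Proposition 3.

## 5 Numerical illustration

| $c$ | $\kappa_0$ | $\kappa_1$ | $\kappa_2$ | $\kappa_3$ |
|---|---|---|---|---|
| 0.2 | 5 | 1.8 | 1.25 | 1.0889 |
| 0.5 | 2 | 1.125 | 1.0204 | 1.0035 |
| 0.8 | 1.25 | 1.0125 | 1.0007 | 1.00004 |

With independent patients and $c=1/2$, two predictions at a fixed time must differ by more than a factor of 2. Two curves need only differ by more than 12.5%.

The choice of weights also matters. Suppose that (1) is used with the ordinary Kaplan–Meier estimator in each stratum. By Lemma 1 below, an event is then weighted on average by between $1-b^m$ and $1$ times its correct weight, and both ends are attained. For $c=0.2$ and $m=4$, the ratio of these extremes is $1.69$. With the weights $V$ it is $\kappa_3\approx1.09$.

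The least favourable laws are simple for $c=1/2$ and $m=2$. Let fractions $1/8$, $1/4$ and $1/8$ of the patients leave during three successive periods. If the causes are death, censoring, death, then $S(\tau)=7/10$. If they are censoring, death, censoring, then $S(\tau)=5/7$. The order and causes of exit of two patients have the same law in both cases, while the survival probabilities have ratio $50/49=\kappa_2$.

## 6 Conclusion

A censoring model can be dispensed with when there is no terminal event. With a terminal event, doing so leaves an exact limit on resolution, which decreases geometrically with the stratum size: $\kappa_m-1\sim4q^{m+1}$.

These are worst-case statements. The unfavourable laws depend on $n$ and are irregular in both time and covariate, so they do not contradict the consistency of (1) under a fixed law. Smoothness assumptions may lower the thresholds. Our criteria require a known lower bound $c$, and their variance, which we have not optimised, may be large when $m$ is large and $c$ is small. Time-dependent covariates are not covered.

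## 7 Appendix: proofs

### 7.1 A representation of the expected weights

We fix the covariate value and omit it from the notation.

**Lemma 1.** *For $t\le\tau$, there are probability measures $\pi^+$ and $\pi^-$ on $[0,b]$ such that, for every $j\ge0$ and every set $A$ of $j$ i.i.d. patients,*
$$K(t)\,\mathbb E[R_A^+(t)]=1-\int y^{j+1}\pi^+(dy),\qquad \frac{\mathbb E[R_A^-(t)]}{K(t)}=1+\frac1c\int y^j(b-y)\,\pi^-(dy).$$

*Proof.* Put $H=SK$, $F=1-H$ and $F_0(u)=\mathbb P[T\le u,\Delta=0]$. Since $dF_0=-S\,dK$,
$$\int_0^t\frac{dF_0}{1-F}=-\log K(t).\tag{3}$$
Fix a sign $\sigma=\pm1$. For $u\le t$, let $g_j(u)=\mathbb E[R^\sigma_{\{1,\dots,j\}}(t)I(T_1,\dots,T_j>u)]$, with $g_0=1$. Ties in $[0,\tau]$ have probability zero, so $0\le g_j(u)\le(j+1)H(u)^j$. Conditioning on the first exit gives
$$g_j(u)=H(t)^j+\int_u^tg_{j-1}(v)\,\{j\,dF(v)+\sigma\,dF_0(v)\}.$$
For $\zeta>1$, set $\Gamma(u)=\sum_{j\ge0}g_j(u)(\zeta-F(u))^{-j-1}$. Because $H/(\zeta-F)\le1/\zeta$, we may take differentials term by term. The terms in $dF$ cancel, leaving $d\Gamma=-\sigma\Gamma\,dF_0/(\zeta-F)$. Also $\Gamma(t)=1/(\zeta-1)$.

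The image under $F$ of $dF$ on $[0,t]$ is Lebesgue measure on $[0,F(t)]\subset[0,b]$. The image of $dF_0$ therefore has a density $\xi:[0,b]\to[0,1]$. Solving for $\Gamma(0)$ yields
$$\sum_{j\ge0}g_j(0)\,\zeta^{-j-1}=\frac1{\zeta-1}\exp\left(\sigma\int_0^b\frac{\xi(y)\,dy}{\zeta-y}\right).\tag{4}$$

We now use the Markov–Krein representation [8]: for every measurable $f:[0,b]\to[0,1]$, there is a probability measure $\nu$ on $[0,b]$ with
$$\frac1\zeta\exp\left(\int_0^b\frac{f(y)\,dy}{\zeta-y}\right)=\int\frac{\nu(dy)}{\zeta-y},\qquad\zeta>b.\tag{5}$$
To see this, let $f$ first be the indicator of finitely many disjoint intervals $[a_i,a_i']\subset(0,b)$. The left side is then $\zeta^{-1}\prod_i(\zeta-a_i)/(\zeta-a_i')$. Its zeros and poles interlace, so its residues are positive, and they sum to one. The general case follows by weak-* approximation of $f$ and weak compactness of the probability measures on $[0,b]$.

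For $\sigma=1$, take $f=\xi$. The right side of (4) becomes
$$\int\frac{\zeta\,\nu(dy)}{(\zeta-1)(\zeta-y)}=\int\left(\frac1{\zeta-1}-\frac y{\zeta-y}\right)\frac{\nu(dy)}{1-y}.$$
Hence $g_j(0)=\int(1-y^{j+1})\,\nu(dy)/(1-y)$. By (3) and (5) at $\zeta=1$, the measure $\pi^+(dy)=K(t)\nu(dy)/(1-y)$ has mass one.

For $\sigma=-1$, take $f=1-\xi$. The right side of (4) becomes
$$\int\frac{(\zeta-b)\,\nu(dy)}{(\zeta-1)(\zeta-y)}=\int\left(\frac c{\zeta-1}+\frac{b-y}{\zeta-y}\right)\frac{\nu(dy)}{1-y}.$$
Hence $g_j(0)=\int\{c+(b-y)y^j\}\,\nu(dy)/(1-y)$. This time (3) and (5) show that $\pi^-(dy)=c\,\nu(dy)/\{K(t)(1-y)\}$ has mass one. ∎

### 7.2 Proof of Proposition 1

We work conditionally on $X$. Evaluating the defining polynomials at $y=1$ gives $\sum_{j=0}^m\alpha_j=1/(1-\eta_{m-1}^2)$ and $\sum_{j=0}^m\beta_j=1-\eta_m$. Lemma 1 at time $u$ then yields
$$K(u)\,\mathbb E[V_i(u)]=\sum_{j=0}^m\alpha_j\Big(1-\int y^jd\pi^+\Big)=\frac{1-\eta_{m-1}\int Q_m\,d\pi^+}{1-\eta_{m-1}^2},$$
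$$\frac{\mathbb E[W(u)]}{K(u)}=1-\eta_m+\eta_m\int(1-Q_{m+1})\,d\pi^-=1-\eta_m\int Q_{m+1}\,d\pi^-.$$
Since $|Q_k|\le1$ on $[0,b]$, the first quantity lies in $[(1+\eta_{m-1})^{-1},(1-\eta_{m-1})^{-1}]$ and the second in $[1-\eta_m,1+\eta_m]$.

Given $X$, the weight $V_i$ is independent of $N_i$. By (2), the variable $\int_0^tV_i\,dN_i$ has conditional mean $\tilde\mu(t)=\int_0^tK\,\mathbb E[V_i]\,d\mu^*$. The first decomposition follows, with $A_m(t)$ the expected conditional variance of this variable.

For the second, put $w=\mathbb E[W\mid X]$ and $\psi=K\dot\mu^*/w$. By (2), the contribution of a stratum has conditional mean $\int_0^\tau w(\dot\mu^2-2\psi\dot\mu)\,du$. Completing the square gives the result, with $B_m=-\mathbb E\int_0^\tau w\psi^2du$. ∎

### 7.3 Reduction to ranks

The three lower bounds share a construction. A *profile* is a finite union $J$ of intervals $[a,a')\subset[0,b)$. For $0<\delta<\tau$, a *clock* is a strictly increasing map $\gamma:[0,b)\to(0,\delta)$ with finitely many affine pieces, possibly with jumps. We set $\gamma(b)=\tau+1$.

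Let $U^*$ and $U^C$ be independent, with hazards $I(y\in J)/(1-y)$ and $I(y\notin J)/(1-y)$ on $[0,b)$, and with their remaining mass at $b$. Define $T^*=\gamma(U^*)$ and $C=\gamma(U^C)$. These variables have bounded densities on $[0,\tau]$. Moreover $S(\tau)K(\tau)=c$, and
$$S(u)=S_J:=\exp\left(-\int_J\frac{dy}{1-y}\right)\qquad\text{for }\delta\le u\le\tau.$$
The variable $U=U^*\wedge U^C$ has density one on $[0,b)$ and mass $c$ at $b$. On $\{U<b\}$, we have $\Delta=I(U\in J)$ almost surely.

The *pattern* of a stratum is the list of patients who leave before $\tau$, in order of exit, together with their indicators $\Delta$. A given list of $r$ patients with indicators $d_1,\dots,d_r$ has probability
$$c^{m-r}\int_{0<y_1<\dots<y_r<b}\ \prod_{l=1}^rI\{I(y_l\in J)=d_l\}\,dy,\tag{6}$$
whatever the clock. Let $d(J_0,J_1)$ be the total variation distance between the pattern laws of two profiles.

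**Lemma 2.** *Let $J_0,J_1$ be profiles, $0<\delta<\tau$ and $\epsilon>0$. There is a random assignment $x\mapsto\gamma_x$, with finitely many realisations and finitely many clocks, that has the following property. Averaged over the assignment, the laws of the covariates and exit data $(T,\Delta)$ of the sample under $J_0$ and $J_1$ are within total variation $n\,d(J_0,J_1)+\epsilon$.*

*Proof.* We use the following result, stated as Theorem 10 in [6]. For every $L$ and $\epsilon'>0$, there are an integer $z$ and random integers $1\le Z_1<\dots<Z_L\le z$ such that any two subvectors of the same length have laws within total variation $\epsilon'$.

Split $[0,b)$ into $L$ consecutive intervals of length at most $\epsilon'$, on each of which the indicators of $J_0$ and $J_1$ are constant. Let $\gamma$ map the $l$th interval affinely onto $[\delta Z_l/(z+1),\ \delta(Z_l+1)/(z+1))$.

Consider one stratum. Except with probability at most $m^2\epsilon'$, the patients who leave have their variables $U$ in distinct intervals $l_1<\dots<l_r$. Condition on such an allocation, which determines the pattern. The ordered exit times are $\delta(Z_{l_i}+\upsilon_i)/(z+1)$, where the $\upsilon_i$ are independent uniform variables on $[0,1)$, independent of $Z$. Replacing $(Z_{l_1},\dots,Z_{l_r})$ by $(Z_1,\dots,Z_r)$ changes their law by at most $\epsilon'$.

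The exit data are thus within $(m^2+1)\epsilon'$ of the image of the pattern under a Markov kernel that is the same for both profiles. For one stratum, the distance is at most $d(J_0,J_1)+2(m^2+1)\epsilon'$.

Finally, following the idea of [13], split the covariate space into $n'$ cells of equal probability and give each cell an independent copy of $\gamma$. With probability at least $1-n^2/n'$, the covariates $X_s$ fall in distinct cells. Given such covariates, the strata are independent under the averaged law. The total distance is therefore at most
$$n\,d(J_0,J_1)+2n(m^2+1)\epsilon'+n^2/n'.$$
It remains to take $\epsilon'$ small and $n'$ large. ∎

We also use an elementary fact. Suppose that two finite mixtures, of laws in $\mathcal H_0$ and in $\mathcal H_1$, give sample laws within total variation $\epsilon$. Then the two worst-case errors of any test sum to at least $1-\epsilon$. If the samples contain at most $r$ recurrent events, every score satisfies
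$$\inf_{\mathcal H_1}\mathbb E[D]-\sup_{\mathcal H_0}\mathbb E[D]\le2\epsilon\|D\|_r.\tag{7}$$

### 7.4 Proof of Proposition 2

*Part 1.* Apply Proposition 1 to the curves with derivatives $\dot\mu_0I_\Omega$ and $\dot\mu_1I_\Omega$. This gives
$$\mathbb E[D]=\mathbb E\int_0^\tau I_\Omega\,w\,(\dot\mu_1-\dot\mu_0)(2\psi-\dot\mu_0-\dot\mu_1)\,du.$$
The bounds on $\psi$ can be written $(1+\kappa_m^{-1})\dot\mu^*\le2\psi\le(1+\kappa_m)\dot\mu^*$. On $\Omega$, the last factor is therefore at most $\kappa_m\dot\mu_0-\dot\mu_1<0$ under $\mathcal H(\mu_0)$. It is at least $\dot\mu_1/\kappa_m-\dot\mu_0>0$ under $\mathcal H(\mu_1)$. As $w\ge c(1-\eta_m)$, both margins are uniform. Under a fixed bound on $N^*(\tau)$, $D$ is an average of $n$ independent, uniformly bounded terms, and Hoeffding's inequality applies.

*Part 2.* The constant $\kappa_m$ is continuous in $c$ and tends to one as $c\uparrow1$, while $\mathcal P_c$ shrinks as $c$ grows. After increasing $c$, we may assume that $\rho=\kappa_m$.

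Put $k=m+1$ and define Uhrig's points
$$y_j=\frac b2\Big(1+\cos\frac{j\pi}k\Big),\qquad j=0,\dots,k.\tag{8}$$
Let $\chi=(-1)^j$ on $[y_{j+1},y_j)$, and take the profiles $J_0=\{\chi=1\}$ and $J_1=\{\chi=-1\}$.

*Step 1: the survival probabilities have ratio $\rho$.* The zeros of $Q_k+1$ are the $y_j$ with $j$ odd, and those of $Q_k-1$ are the $y_j$ with $j$ even. They are double, except at the endpoints, and the two polynomials have the same leading coefficient. Therefore
$$\frac{S_{J_1}}{S_{J_0}}=\prod_{j=0}^{k-1}\left(\frac{1-y_{j+1}}{1-y_j}\right)^{(-1)^j}=\frac{Q_k(1)+1}{Q_k(1)-1}=\rho.\tag{9}$$

*Step 2: the pattern laws are equal.* For $J=J_e$, the $l$th factor in (6) is $\{1+(-1)^e(2d_l-1)\chi\}/2$, evaluated at the $l$th variable. After expanding the product, it suffices to show that every iterated integral of length $r\le m$ containing an odd number of factors $\chi$ vanishes. This is the identity of [16], whose Fourier proof we include.

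The substitution $y=b(1+\cos\phi)/2$ turns $\chi$ into $f(\phi)=\operatorname{sgn}\sin k\phi$. Up to a constant, the integral becomes $\Phi_r(\pi)$, where
$$\Phi_0=1,\qquad\Phi_l(\phi)=\int_0^\phi\Phi_{l-1}(v)f(v)^{a_l}\sin v\,dv,\qquad a_l\in\{0,1\}.$$
Put $p_l=a_1+\dots+a_l$, so that $p_r$ is odd. We claim that $\Phi_l$ is $2\pi$-periodic, has parity $(-1)^{p_l}$, and has its Fourier frequencies in $p_lk+2k\mathbb Z+\{-l,\dots,l\}$.

This holds for $l=0$. Suppose that it holds for $l-1$. The function $f$ is odd, and its frequencies are odd multiples of $k$. The integrand defining $\Phi_l$ therefore has parity $(-1)^{p_l+1}$ and frequencies in the claimed set. Its mean is zero: if $p_l$ is even the integrand is odd, and if $p_l$ is odd the set excludes zero because $l<k$. Hence $\Phi_l$ is periodic with the stated parity. Integration can add only the frequency zero. That frequency is allowed when $p_l$ is even, and it is absent when $p_l$ is odd because $\Phi_l$ is then odd. This proves the claim.

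Since $\Phi_r$ is odd and periodic, $\Phi_r(\pi)=0$. Thus $d(J_0,J_1)=0$.

*Step 3: the recurrent events.* For $e=0,1$, use the profile $J_e$ with the clocks of Lemma 2. Give each patient an independent uniform variable $\upsilon$ on $[0,1)$, and set
$$\Lambda(t\mid x)=\rho^e\int_0^t\frac{\dot\mu(u\mid x)}{S(u\mid x)}\,du,\qquad N^*(t)=\lfloor\upsilon+\Lambda(t\wedge T^*\mid X)\rfloor.$$
For each realisation of the clocks, $\mathbb E[N^*(t)\mid X]=\int_0^tS\,d\Lambda=\rho^e\mu(t\mid X)$. Also $N^*(\tau)\le1+\rho\|\mu\|_\infty/c$, and $C$ is conditionally independent of $(N^*,T^*)$. Each resulting law belongs to $\mathcal H(\rho^e\mu)$.

Let $\upsilon'$ be the fractional part of $\upsilon+\Lambda(\delta\mid X)$. It is uniform and independent of the covariates, clocks and exit data. Except with probability at most $nm\rho\delta\|\dot\mu\|_\infty/c$, all patients satisfy $\upsilon+\Lambda(\delta\mid X)<1$. In that case, the patients who leave have no recurrent event. By (9), the others have
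$$N(t)=\left\lfloor\upsilon'+\frac{(\mu(t\mid X)-\mu(\delta\mid X))_+}{S_{J_0}}\right\rfloor.$$
This rule depends neither on $e$ nor on the clocks. The two mixtures are therefore within total variation $\epsilon+2nm\rho\delta\|\dot\mu\|_\infty/c$. Letting $\epsilon$ and $\delta$ tend to zero proves the testing bound and, by (7), rules out separation. ∎

### 7.5 Proof of Proposition 3

*Part 1.* The weights are bounded and the squared counts cancel, so the score grows at most linearly. By Proposition 1, its expectation is $\mathbb E[I_\Omega(\mu_1-\mu_0)(2\tilde\mu-\mu_0-\mu_1)]$, evaluated at time $t$. The argument of Section 7.4 applies with $\kappa_{m-1}$ in place of $\kappa_m$.

*Part 2.* As before, we may assume that $\rho=\kappa_{m-1}$. Take the points (8) with $k=m$. Put $\omega_0=\omega_m=1/2$, and $\omega_j=1$ otherwise. Let $\mathcal I_0$ and $\mathcal I_1$ be the odd and the even indices in $\{0,\dots,m\}$. Every polynomial $p$ of degree less than $m$ satisfies
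$$\sum_{j\in\mathcal I_0}\omega_jp(y_j)=\sum_{j\in\mathcal I_1}\omega_jp(y_j).\tag{10}$$
Indeed, for $p=Q_l$ with $l<m$, the right side minus the left side is $\frac12\sum_{j=0}^{2m-1}(-1)^j\cos(lj\pi/m)=0$. Set $\Sigma_e=\sum_{j\in\mathcal I_e}\omega_j/(1-y_j)$. Applying (10) to the polynomial $(1-\eta_{m-1}Q_m(y))/(1-y)$ gives $\Sigma_1=\rho\Sigma_0$.

Let $M$ be large. Define $J_e$ as the union, over $j\in\mathcal I_e$, of an interval in $[0,b)$ with length $\omega_jh_e$ and endpoint $y_j$. Then $1-S_{J_e}=\Sigma_eh_e+O(h_e^2)$. By continuity, we can choose $h_e$ so that $1-S_{J_e}=\rho^e/M$. For both values of $e$,
$$h_e=\frac1{M\Sigma_0}+O(M^{-2}).$$
There are three kinds of pattern in (6).

- Patterns with two or more deaths have total probability $O(M^{-2})$.
- A pattern with one death, preceded by $r$ censorings and followed by $r'$, has probability
$$\frac{c^{m-1-r-r'}}{r!\,r'!}\,h_e\sum_{j\in\mathcal I_e}\omega_j\,y_j^r(b-y_j)^{r'}+O(M^{-2}),\qquad r+r'\le m-1.$$
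- A pattern with no death and $r$ censorings has probability $c^{m-r}\big(b-h_e\sum_{j\in\mathcal I_e}\omega_j\big)^r/r!$.

By (10), it follows that $d(J_0,J_1)=O(M^{-2})$.

Apply Lemma 2 with $\delta<t$ and $\epsilon=M^{-2}$. Give each patient an independent uniform variable $\upsilon$ on $[0,1)$, and put $\ell=\lfloor\upsilon+M\mu(t\mid X)\rfloor$. A patient with $T^*<\delta$ has $\ell$ recurrent events, at times $T^*-a,\dots,T^*-\ell a$. The other patients have none.

There are finitely many clocks and $\ell$ is bounded, so all these times are positive for small $a>0$. We also take $a$ so small that the probability that some patient satisfies $T^*-\ell a\le C<T^*<\delta$ is at most $M^{-2}$.

The mean function has a bounded derivative, because $T^*$ has a bounded density on $[0,\tau]$. At time $t$ it equals $M\mu(t\mid X)(1-S_{J_e})=\rho^e\mu(t\mid X)$. Each resulting law therefore belongs to $\mathcal H_t(\rho^e\mu)$.

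Outside the exceptional event, the patients seen to die show all their $\ell$ events, and the others show none. This rule is the same for both values of $e$. The two mixtures are thus within total variation $O(M^{-2})$, while the samples contain at most $r_M=nm(1+M\|\mu\|_\infty)$ events. For a subquadratic score, the right side of (7) is $O(M^{-2})\|D\|_{r_M}$, which tends to zero as $M\to\infty$. ∎

### 7.6 Proof of Proposition 4

Under $\mathcal H_e$, we have $c/(1-\theta_e)\le K\le1$ on $[0,t]$. By (2), $\mathbb E[N(t)]\le\theta_0$ under $\mathcal H_0$, and $\mathbb E[N(t)]\ge c\theta_1/(1-\theta_1)$ under $\mathcal H_1$. The stated condition is equivalent to $c\theta_1/(1-\theta_1)>\theta_0$. When it holds, the sample mean of $N(t)$ minus the midpoint of these two numbers separates the hypotheses.

When it fails, increase $c$ to $\theta_0(1-\theta_1)/\theta_1$. Then $b>\theta_0$, and we may take $J_0=[0,\theta_0)$ and $J_1=[b-\theta_0,b)$. These profiles have the same length, so their pattern laws agree for $m=1$. Moreover $S_{J_0}=1-\theta_0$ and $S_{J_1}=c/(c+\theta_0)=1-\theta_1$. Lemma 2 with $\delta<t$, followed by (7) with $r=n$ and $\epsilon\to0$, shows that no score separates $\mathcal H_0$ and $\mathcal H_1$. ∎
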